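# Interaction Splines under Arbitrary Designs: Convergence Rates and Minimax Efficiency

Claude

*Autonomous unpublished manuscript*

We compare the worst-case prediction error of an optimally tuned interaction spline, over the unit ball of its penalty, with the minimax risk for the same design under normal errors. The smoothness m and the number of covariates are fixed, the model contains the constants, and the N design points in the unit cube are arbitrary. For unit error variance the ratio of the two risks is $O((\log N)^{1/3})$, whatever the order r of the interactions. Some designs attain this order whenever the model contains a main effect, but the cube of the ratio always has a bounded logarithmic average over noise levels. We also show that the rate $\{(\log N)^{r-1}/N\}^{2m/(2m+1)}$ holds from every starting point, relative to an averaged minimax risk. The upper bounds extend to integrated error under any i.i.d. design, provided the polynomial part is also penalized. For grids with polynomially growing sides we find the exact rate in models built from complete effects, which corrects a theorem of Chen (1991).

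## 1. Introduction

Suppose that we observe

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where $\mathbf x_i\in[0,1]^d$ and the errors are independent $N(0,\sigma^2)$ variables. In an interaction spline model, f is a sum of main effects and interactions of at most r covariates. Each term lies in a tensor product of Sobolev spaces of order m, and f is fitted by penalized least squares. The loss of an estimate $\hat f$ is

$$R_N=\frac1N\sum_{i=1}^N\bigl(\hat f(\mathbf x_i)-f(\mathbf x_i)\bigr)^2 .$$

Theorem 1 of Chen (1991) states that $ER_N=O(N^{-2m/(2m+1)})$ on an equally spaced product grid if $2m>d$, and that paper raises the question of optimality. The statement needs a correction when $r\ge2$. Its proof ends by treating

$$\int_0^\infty\!\!\cdots\int_0^\infty\{1+(x_1\cdots x_k)^{2m}\}^{-2}\,dx_1\cdots dx_k$$

as finite. For $k\geq2$, integrating out $x_1$ leaves a multiple of $1/(x_2\cdots x_k)$, so the integral diverges.

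Lin (2000) showed that the optimal rate is $\{(\log N)^{r-1}/N\}^{2m/(2m+1)}$ for random designs with a density bounded away from zero and infinity, and that the penalized estimate attains it. Later work treats sieve estimates [Zhang and Simon (2022)], general losses [Kalogridis (2026)] and individual effects [Cho and Liu (2026)].

A design with clusters, ties or strongly dependent covariates can have a much smaller minimax risk. For a fixed design, that risk is attained up to a constant by truncating an eigenvector expansion [see Speckman (1985) and Donoho, Liu and MacGibbon (1990)]. A spline does not truncate, and it collects variance from all the small eigenvalues of the kernel matrix. Existing optimality results therefore assume a regular design [Carter, Eagleson and Silverman (1992), for $d=1$] or a regular spectrum [Caponnetto and De Vito (2007), Blanchard and Mücke (2016), Yang, Pilanci and Wainwright (2017)].

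Here we make neither assumption. For $\sigma=1$, we show that on every design the interaction spline is within a factor $C\log^{1/3}(eN)$ of the minimax risk of that design, and that the power 1/3 is sharp. At most noise levels, on a logarithmic scale, it is within a constant. To our knowledge these statements are new even for ordinary smoothing splines. They follow from a determinant inequality which limits the growth of the spectrum between any two scales. The same inequality gives a rate theorem that contains Lin's rate as a special case and does not need $2m>d$.

Section 2 fixes the models and the risks. Section 3 contains the theorems, and Section 4 proves the lemmas on which they rest.

## 2. Interaction spline models

We use the spaces of Chen (1991). For an integer $m\ge1$, give the Sobolev space $W_2^{(m)}$ on $[0,1]$ the squared norm

$$\sum_{\nu=0}^{m-1}\Bigl(\int_0^1f^{(\nu)}\Bigr)^2+\int_0^1\bigl(f^{(m)}\bigr)^2 .$$

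Then $W_2^{(m)}=W_0\oplus W_1\oplus W_2$. Here $W_0$ consists of the constants, $W_1$ of the polynomials of degree less than m with mean zero, and $W_2$ of the functions with $\int f^{(\nu)}=0$ for all $\nu<m$. The reproducing kernel (r.k.) of $W_2$ is

$$Q(x,x')=k_m(x)k_m(x')+\sum_{l\ne0}(2\pi l)^{-2m}e^{2\pi\mathrm il(x-x')},\tag{2}$$

where $k_m$ is the normalized Bernoulli polynomial.

A *fundamental subspace* is a product $W_{\nu_1}\otimes\cdots\otimes W_{\nu_d}$. A model H is any direct sum of fundamental subspaces that contains the constants. Write

$$H=H_0\oplus H_1\oplus\cdots\oplus H_p,$$

where $H_0$ collects the summands with no factor $W_2$, and $H_1,\dots,H_p$ are the others. Thus $\dim H_0\le m^d$. Let r be the largest number of factors $W_2$ in a summand, and assume $r\ge1$.

The *complete effect* of $u\subset\{1,\dots,d\}$ has the factor $W_1\oplus W_2$ in the positions belonging to u and $W_0$ elsewhere. It is a main effect if $|u|=1$. For a sum of complete effects, r is the highest order of interaction.

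The interaction spline minimizes

$$\frac1N\sum_{i=1}^N\bigl(y_i-f(\mathbf x_i)\bigr)^2+\sum_{j=1}^p\lambda_j\|f_j\|^2\tag{3}$$

over $f=\sum_{j=0}^pf_j$ with $f_j\in H_j$. Unless stated otherwise, all $\lambda_j$ equal a common $\lambda>0$. Put $J(f)=\sum_{j\ge1}\|f_j\|^2$ and

$$t=N/\sigma^2 .$$

With the design held fixed, define for $t\ge1$

$$\mathcal S(t)=\inf_{\lambda>0}\ \sup_{J(f)\le1}ER_N(\hat f_\lambda),\qquad \mathcal M(t)=\inf_{\hat f}\ \sup_{J(f)\le1}ER_N(\hat f),$$

where the second infimum is over all estimates. The averaged minimax risk is

$$\overline{\mathcal M}(t)=\frac1t\Bigl\{\mathcal M(1)+\int_1^t\mathcal M(y)\,dy\Bigr\}.$$

The class $J(f)\le B^2$ is covered by taking $t=NB^2/\sigma^2$ and multiplying the risks by $B^2$.

Let $\mu$ be the empirical distribution of the design and K the r.k. of H. Let T be the integral operator with kernel K on $L_2(\mu)$, and let $\tau_1\ge\tau_2\ge\cdots$ be its eigenvalues, padded with zeros. Since H contains the constants,

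$$1\le\tau_1\le\sum_j\tau_j\le\bar K:=\sup_{\mathbf x}K(\mathbf x,\mathbf x).\tag{4}$$

We write $\mathbf f$ for the vector of values of f on the design, and $\mathbf K$, $\mathbf K_j$ for the kernel matrices of H, $H_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ whose null space is $\{\mathbf f:f\in H_0\}$, and let $M_0$ be the dimension of that null space. Minimizing (3) over $f_0$ first shows that the vector of fitted values is

$$\mathbf y-\Pi\Bigl(I+N^{-1}\sum_{j\geq1}\lambda_j^{-1}\Pi\mathbf K_j\Pi\Bigr)^{-1}\Pi\mathbf y.\tag{5}$$

Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\Pi\mathbf K\Pi/N$. By interlacing, $\tau_{j+M_0}\le\eta_j\le\tau_j$. As f ranges over $\{J\le1\}$, the vector $N^{-1/2}\Pi\mathbf f$ ranges over the ellipsoid with squared semiaxes $\eta_j$. Hence

$$\sup_{J(f)\le1}ER_N(\hat f_\lambda)=\max_j\frac{\lambda^2\eta_j}{(\eta_j+\lambda)^2}+\frac1t\Bigl\{M_0+\sum_j\Bigl(\frac{\eta_j}{\eta_j+\lambda}\Bigr)^2\Bigr\}.\tag{6}$$

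Projecting $\mathbf y$ on the null space of $\Pi$ and the first j axes gives

$$\mathcal M(t)\le(M_0+j)/t+\eta_{j+1}.\tag{7}$$

Throughout, c and C are positive constants that depend only on m and d unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds with such constants, and $A\preccurlyeq B$ means that $B-A$ is nonnegative definite.

## 3. Convergence rates

For $a\ge1$ put

$$\psi(a)=\Bigl\{\frac{\log^{r-1}(ea)}a\Bigr\}^{2m/(2m+1)},\qquad \omega(a)=a^{1/(2m)}\log^{r-1}(ea).$$

**Theorem 1.** *For every model H of Section 2, every N, every design in $[0,1]^d$ (ties allowed) and every $t\ge1$, the following hold with C depending only on m and d.*

(i) *For all $a\ge1$,*
$$\mathcal S(at)\le C\,\psi(a)\,\overline{\mathcal M}(t).$$

(ii) *We have*
$$\mathcal S(t)\le C\,\mathcal M(t)^{2/3}\,\overline{\mathcal M}(t)^{1/3}\qquad\text{and}\qquad \mathcal S(t)\le C\log^{1/3}(et)\,\mathcal M(t).$$

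(iii) *We have*
$$\int_1^t\Bigl(\frac{\mathcal S(y)}{\mathcal M(y)}\Bigr)^3\frac{dy}y\le C\log(et).$$

**Proof.** For $s>0$ and $t\ge1$ define

$$Z(s)=\#\{j:s\tau_j>1\},\qquad D(s)=\sum_j\min(1,s\tau_j),$$

$$\kappa(t)=\min_{k\ge0}(k+t\tau_{k+1}),\qquad s(t)=\frac t{\kappa(t)},\qquad \Gamma(t)=\kappa(1)+\int_1^t\kappa(y)\frac{dy}y .$$

The function $\kappa$ is continuous and piecewise affine, and both $\kappa(t)$ and $s(t)$ are nondecreasing. By (4), $1\le\kappa(1)\le\bar K$. If k attains the minimum in $\kappa(t)$, then $s(t)\tau_{k+1}\le1$. Also $y\kappa(t)/t\le\kappa(y)\le\kappa(t)$ for $1\le y\le t$. Therefore

$$Z(s(t))\le\kappa(t)\le\Gamma(t)\le\kappa(t)\log(et).\tag{8}$$

Lemmas 3 and 4 of the next section establish three inequalities:

$$t\,\mathcal M(t)\ge c\,\kappa(t),\tag{9}$$

$$t\,\mathcal S(t)\le C\Bigl\{\frac{zt}s+Z(s)+\frac{D(s)}{z^2}\Bigr\},\qquad 0<s\le t,\ z\ge1,\tag{10}$$

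$$D\bigl(x\,s(t)\bigr)\le C\,\omega(x)\,\Gamma(t),\qquad x\ge1.\tag{11}$$

The first two are of a standard kind, and the third is the main step. Note that (9) gives $\Gamma(t)\le Ct\,\overline{\mathcal M}(t)$.

For (i), let $x=\max\{1,1/\psi(a)\}$. Then $x\le a$, and $x\le C/\psi(a)$ because $\psi$ is bounded. Consequently $\omega(x)\le Ca\psi(a)$. Apply (10) at $at$, with $z=1$ and $s=xt/\Gamma(t)$. By (8), $s\le x\,s(t)\le at$. Since $Z\le D$, inequality (11) yields

$$\mathcal S(at)\le C\Bigl\{\frac1x+\frac{\omega(x)}a\Bigr\}\frac{\Gamma(t)}t\le C\psi(a)\overline{\mathcal M}(t).$$

For (ii), put $V(t)=D(s(t))$. Apply (10) with $s=s(t)$ and $z^3=1+V(t)/\kappa(t)$. Using (8), we get

$$\{t\,\mathcal S(t)\}^3\le C\kappa(t)^3\Bigl\{1+\frac{V(t)}{\kappa(t)}\Bigr\}.\tag{12}$$

By (11), $V(t)\le C\Gamma(t)$, so the right side is at most $C\kappa(t)^2\Gamma(t)$. Both parts of (ii) now follow from (8) and (9).

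For (iii), by (9) and (12) it suffices to bound $\int_1^t\{V(y)/\kappa(y)\}\,dy/y$. Partition $[1,t]$ into the intervals

$$I_i=\{y\in[1,t]:2^i\le\kappa(y)<2^{i+1}\},\qquad i\ge0,$$

and put $\Delta_i=\int_{I_i}dy/y$. Let $t_i$ be the right endpoint of a nonempty $I_i$. Then $\kappa(t_i)\le2^{i+1}$, and $s(y)/s(t_i)\le2y/t_i$ for $y\in I_i$. Separating the eigenvalues with $s(t_i)\tau_j>1$ from the rest gives

$$V(y)\le Z(s(t_i))+\frac{s(y)}{s(t_i)}V(t_i)\le2^{i+1}+C\frac y{t_i}\Gamma(t_i),\qquad y\in I_i.$$

It follows that

$$\int_{I_i}\frac{V(y)}{\kappa(y)}\frac{dy}y\le2\Delta_i+C2^{-i}\Gamma(t_i)\le2\Delta_i+C2^{-i}\Bigl(\bar K+\sum_{h\le i}2^{h+1}\Delta_h\Bigr).$$

The sum over i is at most $C(1+\sum_h\Delta_h)=C\log(et)$. □

Three consequences may help in reading the theorem.

First, $\mathcal M(1)\le\mathcal S(1)\le C$ by (4) and (10). So (i), started at 1, gives $\mathcal S(t)\le C\psi(t)$ for every design. This special case can also be reached by the usual effective dimension argument. The new content of (i) is that the same rate of decline holds from every starting point, however small the averaged risk has already become.

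Second, suppose that $\mathcal M(y)\le Ay^{-\alpha}\log^b(ey)$ for $1\le y\le t$, where $0\le\alpha<1$ and $b\ge0$. Then (ii) gives

$$\mathcal S(t)\le C(1-\alpha)^{-1/3}At^{-\alpha}\log^b(et).$$

Nothing is assumed about $y>t$. In particular, the spline has Chen's rate on any design where that rate is attainable at the actual noise level and all larger ones.

Third, by (iii), the set of $y\in[1,t]$ at which $\mathcal S(y)>A\mathcal M(y)$ has measure at most $CA^{-3}\log(et)$ with respect to $dy/y$.

We next consider random designs. Let the $\mathbf x_i$ be i.i.d. with distribution $\mu$ and independent of the errors, and let $\sigma>0$ be fixed. Let $\tilde f_\lambda$ minimize (3) with the penalty replaced by $\lambda\|f\|^2$. For $t\ge1$ and $N=\lfloor t\rfloor$, put

$$\mathcal S(t)=\inf_{\lambda>0}\sup_{\|f\|\le1}E\int(\tilde f_\lambda-f)^2d\mu,\qquad \mathcal M(t)=\inf_{\hat f}\sup_{\|f\|\le1}E\int(\hat f-f)^2d\mu.\tag{13}$$

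The suprema are over $f\in H$, and the competing estimates may use knowledge of $\mu$.

**Theorem 2.** *With the definitions (13), statements* (i)–(iii) *of Theorem 1 hold for every Borel probability measure $\mu$ on $[0,1]^d$. The constant depends only on m, d and $\sigma$.*

**Proof.** Define T and $\tau_j$ from $\mu$ as before, so that (4) still holds. Lemmas 3 and 4 give (9)–(11) in this setting also. The proof of Theorem 1 used nothing else. □

We return to fixed designs to show that Theorem 1 is sharp. The value $t=N$ corresponds to $\sigma=1$.

**Theorem 3.** *Suppose that H contains a main effect, and let $0\le\beta<1/(2m+1)$. For every large N there is a design of N points for which*

$$\mathcal M(y)\asymp N^{\beta-1}\quad(N/2\le y\le N\log N),\qquad \mathcal S(N)\asymp N^{\beta-1}(\log N)^{1/3}.$$

*The constants may depend on $\beta$. Allowing separate smoothing parameters in (3) does not reduce $\mathcal S(N)$ for this design.*

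**Proof.** Let $k=\lceil N^\beta\rceil$. Lemma 5 supplies integers $n\asymp\log N$ and $A\asymp n^{1/3}$, and a design on which separate smoothing parameters produce no additional fits and

$$\eta_{mk+1}\asymp Ak/N,\qquad \eta_{(3m+1)k+1}\le Ck/N,\qquad \eta_{nk-m}\ge ck/N.\tag{14}$$

By (7), $\mathcal M(y)\le Ck/N$ for $y\ge N/2$. Since $\kappa(y)\ge\min(j,y\tau_j)$ for every j, (9) implies

$$\mathcal M(y)\ge c\min(j/y,\tau_j).\tag{15}$$

Taking $j=nk-m$ gives $\mathcal M(y)\ge ck/N$ for $y\le N\log N$.

Now use (6) with $t=N$. If $\lambda\ge Ak/N$, the index $j=mk+1$ makes the first term at least $cAk/N$. If $\lambda<Ak/N$, the second term is at least $c(nk-m)/(NA^2)\ge cAk/N$. The matching upper bound is Theorem 1(ii). □

Thus the power of the logarithm in (ii) cannot be lowered, and $\overline{\mathcal M}$ cannot be replaced by $\mathcal M$ in (i). Since $\mathcal S$ is nonincreasing, the ratio $\mathcal S/\mathcal M$ is at least $c(\log N)^{1/3}$ throughout $[N/2,N]$. Hence the power 3 in (iii) cannot be raised.

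The last theorem concerns Chen's designs, the grids $\prod_{i=1}^d\{1/n_i,2/n_i,\dots,1\}$ with $N=n_1\cdots n_d$.

**Theorem 4.** *Let H be the sum of the complete effects of the sets u in a family $\mathcal U$. Let $\sigma=1$ and $n_i\asymp N^{\alpha_i}$, with fixed $\alpha_i>0$. Put $\alpha_u=\sum_{i\in u}\alpha_i$. Let q be the largest size of a set $u\in\mathcal U$ with $\alpha_u>1/(2m+1)$, and let $q=0$ if there is no such set. Then, with constants that may depend on the sequence of grids,*

$$\mathcal S(N)\asymp\mathcal M(N)\asymp\begin{cases}\{(\log N)^{q-1}/N\}^{2m/(2m+1)},&q\ge1,\\[2pt] \max_{u\in\mathcal U}N^{\alpha_u-1},&q=0.\end{cases}$$

*If $q\ge1$ and all $\lambda_j=O(N^{-2m/(2m+1)})$, then for large N and every $f\in H$,*

$$ER_N\ge cN^{-2m/(2m+1)}(\log N)^{q-1}.$$

**Proof.** For $u\in\mathcal U$, the kernel K dominates the product over $i\in u$ of the Fourier series in (2). The characters of the grid diagonalize that product. The character with frequencies $1\le j_i\le n_i$, $i\in u$, has eigenvalue at least

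$$\prod_{i\in u}(2\pi j_i)^{-2m}.\tag{16}$$

On the other hand, the effect of u contributes rank at most $\prod_{i\in u}n_i$ to T.

Suppose $q=0$, and let $\alpha=\max_u\alpha_u$. Then T has rank $O(N^\alpha)$, and (10) with $s=N$, $z=1$ gives the upper bound. By (16), at least $cN^\alpha$ eigenvalues are at least $cN^{-2m\alpha}\ge cN^{\alpha-1}$. The lower bound follows from (15).

Suppose $q\ge1$, and choose u as in the definition of q. Put $\beta_i=\alpha_i/\{(2m+1)\alpha_u\}$, so that $\beta_i<\alpha_i$. Let $v=N^{1/(2m+1)+o(1)}$. Let all but one of the indices $j_i$, $i\in u$, range over $[N^{\beta_i-\delta},N^{\beta_i}]$. Let the remaining index range from 1 to v divided by the product of the others. For small fixed $\delta>0$ and large N, these ranges are nonempty and respect $j_i\le n_i$. Summing the harmonic series and using (16) shows that

$$\text{at least }\ cv(\log N)^{q-1}\ \text{ of the }\tau_j\text{ exceed }\ cv^{-2m}.\tag{17}$$

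Take $v^{2m+1}=N/(\log N)^{q-1}$. Then (15) gives $\mathcal M(N)\ge cv^{-2m}$.

The effects with $|u|>q$ have total rank $O(N^{1/(2m+1)})$. Apply Lemma 2 with $s=1$ to the model formed by the other effects. Interlacing and the inequality $\min(1,x)\le2\log(1+x)$ give

$$D(v^{2m})\le CN^{1/(2m+1)}+Cv(\log N)^{q-1}\le Cv(\log N)^{q-1}.$$

Now (10) with $s=v^{2m}$, $z=1$ gives $\mathcal S(N)\le Cv^{-2m}$.

For the last assertion, (5) shows that the variance is at least the second term of (6) with $\lambda=\max_j\lambda_j$. Apply (17) with $v=N^{1/(2m+1)}$, together with $\eta_j\geq\tau_{j+M_0}$. □

On these grids, therefore, the rate $O(N^{-2m/(2m+1)})$ is attainable if and only if $q\le1$. Equal sides and $2m>d$ give $q=r$, so Chen's statement fails there for $r\ge2$. Grids with $q=r$ also show that $\psi$ cannot be improved in Theorem 1(i). For additive models, the change of rate on coarse grids was observed by Abramovich and Lahav (2015).

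Upper bounds on the eigenvalues would not suffice for Theorem 1(ii). Consider the sequence with $\eta_1=N^{1/(6m)-1}$, with $\eta_j=1/N$ for $2\le j\le N^{1/(2m)}$, and with zeros afterward. It satisfies $\eta_j\le j^{-2m}$, yet (6) and (7) give a ratio of at least $cN^{1/(6m)}$ at $t=N$. The next section shows why no design has such a spectrum.

Finally, the smoothing parameter in our upper bounds depends on $\mu$ and t. We have not studied its choice from the responses.

## 4. Technical details

For a nonnegative trace class operator A on a complex Hilbert space, let

$$G(A)=\log\det(I+A).$$

This functional is monotone and unitarily invariant. It satisfies $G(A)\le\operatorname{tr}A$, and $G(aA)\le aG(A)$ for $a\ge1$. Moreover,

$$G(A+B)-G(A)=G\bigl(B^{1/2}(I+A)^{-1}B^{1/2}\bigr).\tag{18}$$

The increment (18) is therefore nonincreasing in A. In particular, $G(A+B)\le G(A)+G(B)$.

The first lemma says that stretching a decreasing sequence of weights by a factor n increases G by at most that factor. Its proof uses the chain rule, stationarity and conditioning, as in the entropy proofs of Toeplitz determinant inequalities in Cover and Thomas (1988).

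**Lemma 1.** *Let U be unitary, let B be nonnegative and of trace class, and put $B_k=U^kBU^{-k}$. If $w_0\ge w_1\ge\cdots\ge0$ is summable and n is a positive integer, then*

$$G\Bigl(\sum_{k\ge0}w_{\lfloor k/n\rfloor}B_k\Bigr)\le n\,G\Bigl(\sum_{k\ge0}w_kB_k\Bigr).$$

**Proof.** Put $F_k=\sum_{i\ge1}w_{k+i}B_i$. The values $G(\sum_{i\ge k}w_iB_i)$ tend to zero as $k\to\infty$. Telescope them, and conjugate the kth difference by $U^{-k}$. This gives

$$G\Bigl(\sum_{k\geq0}w_kB_k\Bigr)=\sum_{k\ge0}\{G(F_k+w_kB)-G(F_k)\}.$$

The same identity holds for $\tilde w_k=w_{\lfloor k/n\rfloor}$ and the corresponding operators $\tilde F_k$.

Let $h=\lfloor k/n\rfloor$. Then $\tilde w_k=w_h$. Also $\lfloor(k+i)/n\rfloor\le h+i$, so $\tilde w_{k+i}\ge w_{h+i}$ and $F_h\preccurlyeq\tilde F_k$. By (18), the kth term for $\tilde w$ is at most the hth term for w. Each h arises from exactly n values of k. □

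**Lemma 2.** *For every probability measure $\mu$ on $[0,1]^d$, every $s>0$ and every $x\ge1$,*

$$G(xsT)\le C\,\omega(x)\{1+G(sT)\}.\tag{19}$$

**Proof.** We first treat operators of a special form. Let $T_0$ be nonnegative with rank at most $m^d$. Given unitaries $U_1,\dots,U_r$, define

$$T_q=\sum_{k\ge0}(1+k)^{-2m}U_q^kT_{q-1}U_q^{-k},\qquad 1\le q\le r.$$

Then $T_{q-1}\preccurlyeq T_q$. The rank bound gives

$$G(aT_0)\le G(T_0)+m^d\log a,\qquad a\ge1.\tag{20}$$

We claim that, for $1\le q\le r$ and real $v\ge1$,

$$G(v^{2m}T_q)\le Cv\log^{q-1}(ev)\{1+G(T_q)\}.\tag{21}$$

By rounding upward, it suffices to treat integers $v=n$. For $k\ge n$,

$$n^{2m}(1+k)^{-2m}\le4^m(1+\lfloor k/n\rfloor)^{-2m}.$$

Apply Lemma 1 to these terms and subadditivity to the terms with $k<n$. We obtain

$$G(n^{2m}T_q)\le4^mn\,G(T_q)+\sum_{k=1}^nG\bigl((n/k)^{2m}T_{q-1}\bigr).$$

For $q=1$, (21) follows from (20) and $\sum_{k\le n}\log(n/k)\le n$. For $q\ge2$, it follows by induction from $\sum_{k\le n}n/k\le n\log(en)$.

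A factor s can be absorbed into $T_0$. Hence each of $T_0,\dots,T_r$ satisfies (19).

We now reduce T to this form. Divide the cube into $2^d$ disjoint subcubes E by halving each side. For a fundamental subspace $F\subset H$, let $T_F$ be the operator of its r.k. on $L_2(\mu)$, and put $T_{F,E}=1_ET_F1_E$. We have

$$T=\sum_{F,E}T_F^{1/2}1_ET_F^{1/2},$$

and each summand has the same nonzero eigenvalues as $T_{F,E}$. Therefore

$$\max_{F,E}G(sT_{F,E})\le G(sT)\le\sum_{F,E}G(sT_{F,E}).$$

It is thus enough to prove (19) for each $T_{F,E}$.

Let I be either closed half of $[0,1]$. Every function in $W_2^{(m)}(I)$ extends to a periodic Sobolev function with mean zero, and such a function belongs to $W_2$. The restrictions to $I\times I$ of Q and of

$$P(x,x')=\sum_{k\in\mathbb Z}(1+|k|)^{-2m}e^{2\pi\mathrm ik(x-x')}$$

consequently generate the same set of functions, namely $W_2^{(m)}(I)$. Two kernels that generate the same set of functions dominate positive multiples of each other [Aronszajn (1950)]. Thus $cP\preccurlyeq Q\preccurlyeq CP$ on I.

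Let u be the set of positions at which F has the factor $W_2$, so that $|u|\le r$. Products of kernels preserve the order $\preccurlyeq$. Hence, on $L_2(\mu|_E)$, the operator $T_{F,E}$ lies between two constant multiples of

$$T'=\sum_{\mathbf k\in\mathbb Z^u}\ \prod_{i\in u}(1+|k_i|)^{-2m}\ U^{\mathbf k}T_0U^{-\mathbf k}.$$

Here $U^{\mathbf k}$ is multiplication by $\exp(2\pi\mathrm i\sum_{i\in u}k_ix_i)$. The operator $T_0$ comes from the polynomial factors of F and has rank at most $m^d$. It follows that $G(sT_{F,E})\asymp G(sT')$ for all s.

The part of this sum over any closed orthant has the form $T_{|u|}$ treated above, with the unitaries given by multiplication by $e^{\pm2\pi\mathrm ix_i}$. The operator $T'$ dominates each of these $2^{|u|}$ parts and is dominated by their sum. Monotonicity and subadditivity now give (19). □

**Lemma 3.** *Inequality (11) holds for every probability measure $\mu$ on $[0,1]^d$.*

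**Proof.** Put $g(s)=G(sT)$, which is finite by (4), and

$$L(s)=\sum_j\log_+(s\tau_j)=\int_0^sZ(y)\frac{dy}y .$$

For $y\ge0$ and $z\ge1$,

$$\log(1+y/z)\le\log_+y+\frac{\min(1,y)}z,\qquad \min(1,y)\le2\log(1+y).$$

Thus $g(s/z)\le L(s)+2g(s)/z$, and Lemma 2 gives

$$g(s)\le C\omega(z)\{1+L(s)+2g(s)/z\}.$$

Since $\omega(z)/z\to0$, we may fix z so that $2C\omega(z)/z\le1/2$. Absorbing the last term yields

$$g(s)\le C\{1+L(s)\}.\tag{22}$$

The function $\log s(y)$ is nondecreasing and locally Lipschitz, with derivative at most $1/y$. Also $L(s(1))\le\bar K$, because $s(1)\le1$. By (8),

$$L(s(t))=L(s(1))+\int_1^tZ(s(y))\,d\log s(y)\le\bar K+\int_1^t\kappa(y)\frac{dy}y\le C\Gamma(t).$$

Since $\Gamma(t)\ge1$, Lemma 2 and (22) give

$$D(x\,s(t))\le2g(x\,s(t))\le C\omega(x)\{1+L(s(t))\}\le C\omega(x)\Gamma(t).\qquad\square$$

**Lemma 4.** *Inequalities (9) and (10) hold for fixed designs. They also hold in the setting (13), with constants that may depend on $\sigma$.*

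**Proof.** We prove (9) in both settings at once. Let k be the largest integer with $t\tau_k\ge k$. By (4), it exists and is at least 1. Moreover,

$$\kappa(t)\le k+t\tau_{k+1}\le3k .$$

Choose real eigenfunctions $\varphi_1,\dots,\varphi_k\in H$ that are orthonormal in $L_2(\mu)$ and orthogonal in H, with $\|\varphi_j\|^2=1/\tau_j$. The functions

$$f_\xi=t^{-1/2}\sum_{j\le k}\xi_j\varphi_j,\qquad\xi\in\{-1,1\}^k,$$

satisfy $J(f_\xi)\le\|f_\xi\|^2\le1$.

If two sign vectors differ in one place, the Kullback–Leibler divergence between the corresponding laws of the data is $2N/(t\sigma^2)$. This equals 2 for a fixed design and is at most $2/\sigma^2$ in the setting (13). Assouad's lemma [Tsybakov (2009), Theorem 2.12] states that if these divergences are at most b, then every estimate of $\xi$ has worst-case expected Hamming error at least $ke^{-b}/4$. Estimate $\xi_j$ by the sign of $\int\hat f\varphi_j\,d\mu$. Each wrong sign contributes at least $1/t$ to the loss, which proves (9).

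For (10), take $\lambda=z/s$. For a fixed design, (6) and $\eta_j\le\tau_j$ give

$$t\,\mathcal S(t)\le\frac{zt}{4s}+m^d+Z(s)+\frac{D(s)}{z^2}.$$

The term $m^d$ can be absorbed, since $zt/s\ge1$.

For a random design we use the leaving-out-one identity of Craven and Wahba (1979) and exchangeability, much as in Mourtada and Rosasco (2022). Add an independent point $\mathbf x_0$ with distribution $\mu$. Let $\mathbf K$ and $\mathbf f$ now refer to all $N+1$ points. Put $b=N\lambda\ge1/2$ and $A=\mathbf K(\mathbf K+bI)^{-1}$.

If the response at $\mathbf x_0$ is set equal to $\tilde f_\lambda(\mathbf x_0)$, then $\tilde f_\lambda$ also minimizes the sum of all $N+1$ squared residuals plus $b\|f\|^2$. Hence

$$(1-A_{00})\{\tilde f_\lambda(\mathbf x_0)-f(\mathbf x_0)\}=((A-I)\mathbf f)_0+\sum_{i=1}^NA_{0i}\varepsilon_i .$$

Here $1-A_{00}=b[(\mathbf K+bI)^{-1}]_{00}\ge b/(\bar K+b)\ge c$. If $\|f\|\le1$, then $\mathbf f\mathbf f'\preccurlyeq\mathbf K$, and so $|(I-A)\mathbf f|^2\le b/4$ in the Euclidean norm. Exchangeability of the $N+1$ points gives

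$$E\int(\tilde f_\lambda-f)^2d\mu\le\frac C{N+1}\{b+\sigma^2E\operatorname{tr}A^2\}.\tag{23}$$

Let $k=Z(s)$. Let $K'$ be the r.k. of the orthogonal complement in H of the first k eigenfunctions. Its operator has eigenvalues $\tau_j$, $j>k$. Its kernel matrix $\mathbf K'$ differs from $\mathbf K$ by a matrix of rank at most k. Therefore $\operatorname{tr}A^2\le k+b^{-2}\operatorname{tr}\{(\mathbf K')^2\}$.

Treating the off-diagonal and diagonal entries separately, we find

$$E\operatorname{tr}\{(\mathbf K')^2\}\le N(N+1)\sum_{j>k}\tau_j^2+(N+1)\bar K\sum_{j>k}\tau_j\le C\frac{N^2}{s^2}D(s),$$

where the last step uses $s\le t\le2N$. Thus $E\operatorname{tr}A^2\le Z(s)+CD(s)/z^2$. Since $t\le N+1$ and $b\le zt/s$, (23) gives (10). □

**Lemma 5.** *Under the assumptions of Theorem 3, let $k=\lceil N^\beta\rceil$. For large N there are integers $n\asymp\log N$ and $A\asymp n^{1/3}$, and a design of N points satisfying (14). On this design, every choice of $\lambda_1,\dots,\lambda_p$ gives the same fitted values as some common $\lambda$.*

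**Proof.** We may assume that the main effect is that of $x_1$. Place all the points on the line $x_2=\cdots=x_d=0$. The null space of $\Pi$ then consists of the polynomials of degree less than m in $x_1$.

Each $\Pi\mathbf K_j\Pi$ is a nonnegative multiple of $\Pi\mathbf Q\Pi$, where $\mathbf Q$ is the matrix of (2) in $x_1$. The multiples are bounded, and the one coming from the main effect equals 1. The assertion about smoothing parameters follows from (5). It also follows that, up to a fixed positive factor, the $\eta_j$ are the eigenvalues of the form $N^{-1}|\Pi\mathbf f|^2$ relative to $\int(f^{(m)})^2$, on $W_2^{(m)}$ modulo polynomials of degree less than m.

Let $n=\lfloor c_0\log N\rfloor$, $A=\lceil n^{1/3}\rceil$ and $\delta_i=2^{-i}/k$. Put $A_i=A$ for $i\le2m+1$, and $A_i=1$ otherwise. For $0\le h<k$ and $1\le i\le n$, take

$$A_ik\,\delta_i^{1-2m}\quad\text{observations at}\quad x_1=h/k+\delta_i .$$

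This uses at most $2Ak^{2m+1}2^{(2m-1)n}$ observations. Since $(2m+1)\beta<1$, that number is less than N if $c_0$ is small and N is large. Put the remaining observations at 0.

For the upper bounds, suppose that $f,\dots,f^{(m-1)}$ vanish at $h/k$. Let $e_l$ be the $L_2$ norm of $f^{(m)}$ on $(h/k+\delta_{l+1},\,h/k+\delta_l)$. Taylor's formula and the Cauchy–Schwarz inequality give

$$\delta_i^{1/2-m}|f(h/k+\delta_i)|\le\sum_{l\ge i}2^{(i-l)/2}e_l .$$

Young's convolution inequality then gives a form of Hardy's inequality:

$$\sum_{i=1}^n\delta_i^{1-2m}f(h/k+\delta_i)^2\le C\int_{h/k}^{(h+1)/k}\bigl(f^{(m)}\bigr)^2 .$$

Represent each class modulo polynomials by the member for which $f,\dots,f^{(m-1)}$ vanish at 0. Requiring the same at every $h/k$, $0\le h<k$, imposes at most mk linear conditions. Under these conditions,

$$|\Pi\mathbf f|^2\le|\mathbf f|^2\le CAk\int\bigl(f^{(m)}\bigr)^2 .$$

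If f also vanishes at the $(2m+1)k$ sites with $i\le2m+1$, the factor A can be dropped. The minimax principle for eigenvalues gives both upper bounds in (14).

For the lower bounds, choose a smooth function $\phi$ supported in $(3/4,3/2)$ with $\phi(1)=1$, and put

$$f_{hi}(x)=\delta_i^{m-1/2}\phi\bigl((x-h/k)/\delta_i\bigr).$$

These nk functions have disjoint supports. For $f=\sum a_{hi}f_{hi}$,

$$\int\bigl(f^{(m)}\bigr)^2=\Bigl(\int\bigl(\phi^{(m)}\bigr)^2\Bigr)\sum a_{hi}^2,\qquad |\mathbf f|^2=k\sum A_ia_{hi}^2 .$$

The equality $\Pi\mathbf f=\mathbf f$ imposes at most m linear conditions. Hence $\eta_{nk-m}\ge ck/N$. Using only the functions with $i\le2m+1$ gives $\eta_{(2m+1)k-m}\ge cAk/N$. Since $(2m+1)k-m\ge mk+1$, this proves (14). □
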